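# Approximation Thresholds for the Extra Cost of Mixed Postman Tours

Claude

*Autonomous unpublished manuscript*

**Abstract**

A postman tour of a mixed graph pays for every edge and arc once, so the only part of its cost that can be optimized is the *extra cost* of the repeated traversals. Zaragoza Martínez gave a 2-approximation algorithm for the extra cost when no arc may be repeated. We prove that every smaller constant guarantee is NP-hard to achieve, even with unit costs and only two vertices of odd degree. We also find the exact threshold when arcs may be repeated. Fix a rational $\rho\ge1$, and consider the mixed graphs in which distances in opposite directions differ by a factor of at most $\rho$. On these graphs the extra cost can be approximated within $\frac{3+\rho}{2}$, and every smaller constant is NP-hard to achieve. A variant of the reduction shows that, unless P = NP, the total cost has no polynomial-time approximation scheme in either version. Finally, we show that feasibility is NP-complete when arcs may not be repeated and the edges have lower and upper bounds.

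Keywords: *postman problem, mixed graph, deadheading, hardness of approximation*

## 1 Preliminaries

Let $M=(V,E,A)$ be a finite *mixed graph*, with undirected edges $E$ and directed arcs $A$. We call the members of $E\cup A$ *elements*, and we allow parallel elements. A walk may follow an edge in either direction, but an arc only from its tail to its head. The graph is *strongly connected* if every vertex can be reached from every other. A vertex is *odd* if the total number of edges and arcs incident with it is odd.

Given nonnegative rational costs $c$ on the elements, let $\operatorname{dist}(u,v)$ be the least cost of a walk from $u$ to $v$. For $\rho\ge1$, we say that $(M,c)$ has *asymmetry at most $\rho$* if $\operatorname{dist}(v,u)\le\rho\operatorname{dist}(u,v)$ for all $u,v\in V$. This holds if and only if $\operatorname{dist}(v,u)\le\rho c_e$ for each arc $e=(u,v)$. For example, if all costs are equal and every arc lies on a closed walk with four elements, then the asymmetry is at most 3.

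If $y$ is a vector indexed by a family of ordered pairs of vertices, $\partial y(v)$ denotes the sum of $y$ over the pairs leaving $v$ minus its sum over the pairs entering $v$. We write $\mathbf 1_S$ for the all-ones vector on $S$. We repeatedly use Euler's theorem: a connected directed multigraph with equal indegree and outdegree at each vertex has a closed walk using each arc exactly once.

## 2 The Postman Set Problems

A *postman tour* of $M$ is a closed walk that uses every element. It is an *edges postman tour* if it repeats no arc, and in that setting the arcs carry no cost. If we discard the first traversal of each element, the remaining traversals form the *postman set* of the tour. Their cost is the *extra cost* of the tour, known in vehicle routing as its deadheading cost.

**Problem:** Minimum mixed postman set problem.
**Input:** A strongly connected mixed graph $M$ and a vector $c\in\mathbb Q_+^{E\cup A}$.
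**Output:** The least extra cost of a postman tour of $M$.

**Problem:** Minimum edges postman set problem.
**Input:** A strongly connected mixed graph $M$ that has an edges postman tour, and a vector $c\in\mathbb Q_+^{E}$.
**Output:** The least extra cost of an edges postman tour of $M$.

Minimizing the total cost instead gives the *minimum mixed postman problem* and the *minimum edges postman problem*. Both are NP-hard [9, 15]. The first is solvable in polynomial time if there are no odd vertices [3], and it has approximation algorithms with guarantees $\frac53$ [5] and $\frac32$ [10]. For the second, Zaragoza Martínez gave an algorithm called Edges4, with guarantee $\frac43$ [16].

These ratios benefit from a fixed cost that every tour pays, and much less is known once it is removed. With no restriction on the input, the minimum mixed postman set problem is NP-hard to approximate [14]. In contrast, Edges4 has guarantee 2 for the minimum edges postman set problem. Zaragoza Martínez presented this as the first positive result for the postman set of an NP-hard postman problem, and he proposed improving the guarantee of his algorithm [16].

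Our main contribution is to determine the approximation threshold of both set problems, assuming P ≠ NP. It is exactly 2 for the minimum edges postman set problem, so Edges4 is optimal for that problem. It is exactly $\frac{3+\rho}{2}$ for the minimum mixed postman set problem with asymmetry at most $\rho$, for each fixed rational $\rho\ge1$. Theorem 1 gives the upper bounds, and Theorems 2 and 3 give the lower bounds. We know of no earlier exact constant threshold for an NP-hard postman problem.

Under the Exponential Time Hypothesis, the lower bounds extend to algorithms that are fixed-parameter tractable in the optimal extra cost (Theorem 4). We also rule out approximation schemes for the total cost unless P = NP (Theorem 5), and we settle the feasibility question left open in [16] (Theorem 6).

Two ingredients of the reduction are borrowed. The layered form of label cover is due to Dinur, Guruswami, Khot, and Regev [2]. Gutin, Jones, and Wahlström [8] used an expensive arc with a parallel expensive edge to carry either zero or two units of flow, and they used such pairs to copy a choice, in proving that exact optimization is hard.

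## 3 Integer Programming Formulation and an Approximation Algorithm

We treat both set problems together. Let $B$ be the family of directed traversals that may be repeated. It contains both orientations of each edge and, in the mixed postman set problem, also the arcs. In this section distances are taken in the directed graph $(V,B)$. For the edges postman set problem they are symmetric, though possibly infinite, and we put $\rho=1$.

Give each edge a reference orientation, and let $\sigma_e\in\{-1,1\}$ record the direction of its first traversal. By Euler's theorem, the least extra cost is

$$
\mathrm{OPT}=\min\bigl\{c^\top z:\ \partial\mathbf 1_A+\partial\sigma+\partial z=0,\ \ \sigma\in\{-1,1\}^E,\ \ z\in\mathbb Z_+^B\bigr\}. \tag{1}
$$

The following algorithm, which we call RoundTrip, corrects parity first and balance second. This is the order used by Edmonds and Johnson [3], by Win [13], and in Edges4, whose analysis we adapt.

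Let $T$ be the set of odd vertices, and let $\omega(u,v)=\frac12(\operatorname{dist}(u,v)+\operatorname{dist}(v,u))$. Find a perfect matching $J$ on $T$ of least $\omega$-weight, and orient its pairs arbitrarily. Then minimize

$$
c^\top z+\sum_{j=(u,v)\in J}\Bigl(\frac{1+\sigma_j}{2}\operatorname{dist}(u,v)+\frac{1-\sigma_j}{2}\operatorname{dist}(v,u)\Bigr) \tag{2}
$$

subject to $\partial\mathbf 1_A+\partial\sigma+\partial z=0$, $\sigma\in[-1,1]^{E\cup J}$, and $z\in\mathbb R_+^B$.

With $\sigma=\mathbf 1-2t$ and $z=2y$, the constraints become

$$
\partial t-\partial y=\tfrac12\,\partial\mathbf 1_{A\cup E\cup J},\qquad 0\le t\le \mathbf 1,\qquad y\ge0 .
$$

The right-hand side is integral, because every degree is even once $J$ is added to $M$. Hence a minimum cost flow computation gives an optimum with $t$ and $y$ integral. Replace each pair $j\in J$ by a shortest path in the direction given by $\sigma_j$. The result is a solution of (1) whose cost is the minimum of (2).

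**Theorem 1** *Algorithm* RoundTrip *is a $\frac{3+\rho}{2}$-approximation algorithm for the minimum mixed postman set problem with asymmetry at most $\rho$. Like* Edges4*, it has guarantee 2 for the minimum edges postman set problem.*

*Proof.* Let $(\sigma^*,z^*)$ be optimal in (1). Reducing the equations modulo 2 shows that the members $e\in B$ with $z^*_e$ odd form a graph whose set of odd vertices is $T$. If directions are ignored, this graph contains edge-disjoint paths that pair up $T$. The function $\omega$ is symmetric and satisfies the triangle inequality, and $\omega(u,v)\le\frac{1+\rho}{2}c_e$ for each $e=(u,v)\in B$. Therefore $\omega(J)\le\frac{1+\rho}{2}\mathrm{OPT}$.

Now extend $\sigma^*$ by zero on $J$. Together with $z^*$, this is feasible for (2), and its value is $\mathrm{OPT}+\omega(J)\le\frac{3+\rho}{2}\mathrm{OPT}$. □

This proof pays separately for balance and for parity. In the next four sections we show that it is NP-hard to tell whether one set of traversals can do both jobs, or whether almost nothing can be shared.

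## 4 The Label Cover Problem

**Problem:** Label cover.
**Input:** A bipartite graph with sides $X,Y$ and edge set $F$, a finite alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each $f\in F$.
**Output:** The *value* of the instance, that is, the largest fraction of edges $f=(x,y)$ with $\pi_f(h(x))=h(y)$, over all assignments $h:X\cup Y\to\Sigma$.

We assume that the graph has no isolated vertices. The first lemma is the standard consequence of the PCP theorem, in its bounded-occurrence form, and parallel repetition.

**Lemma 1 (Arora et al. [1], Feige [4], Raz [12])** *For each $\delta>0$ there are an alphabet $\Sigma$ and an integer $\Delta$ such that, for instances over $\Sigma$ with maximum degree at most $\Delta$, it is NP-hard to distinguish value 1 from value at most $\delta$.*

The second lemma is needed only for Theorem 4.

**Lemma 2 (Guruswami et al. [7], Rao [11])** *Assume the Exponential Time Hypothesis. For each $\delta>0$ and each computable function $\varphi$, no algorithm with running time $\varphi(|F|)\,|\Sigma|^{O(1)}$ distinguishes value 1 from value at most $\delta$.*

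In [7] this is proved for constraint satisfaction problems with binary constraints and some constant $\delta<1$. The usual game between constraints and variables turns these into label cover instances. By [11], a number of parallel repetitions independent of $\Sigma$ then gives any desired $\delta$.

We now pass to layers, as in [2]. Fix an integer $r\ge4$. A *chain* is a tuple $C=(f_1,\dots,f_{r-1})\in F^{r-1}$, so there are $N=|F|^{r-1}$ chains. Writing $f_i=(x_i,y_i)$, the *variables* of $C$ are the tuples

$$
\xi_i(C)=(y_1,\dots,y_{i-1},x_i,\dots,x_{r-1}),\qquad 1\le i\le r .
$$

The index $i$ is determined by the tuple and is called its *layer*. Let $n_\xi$ be the number of chains that contain the variable $\xi$. Then $\sum_\xi n_\xi=rN$, so there are at most $rN$ variables. If the graph has maximum degree at most $\Delta$, then $n_\xi\le\Delta^{r-1}$.

A *label* is a member of $\Sigma^{r-1}$. Let $\pi^C_i$ be the map on labels that applies $\pi_{f_i}$ to coordinate $i$ and leaves the other coordinates unchanged. A *route* of $C$ is a sequence of labels $a_1,\dots,a_r$ with $a_{i+1}=\pi_i^C(a_i)$ for all $i<r$.

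Suppose that each variable $\xi$ has a list $L(\xi)$ of labels, possibly empty. A chain $C$ is *$q$-consistent* if it has a route $a_1,\dots,a_r$ and two layers $i<j$ such that $a_i\in L(\xi_i(C))$, $a_j\in L(\xi_j(C))$, and both of these lists have size at most $q$.

**Lemma 3** *If the label cover instance has value at most $\delta$, then for any choice of lists at most $r^2q^2\delta N$ chains are $q$-consistent.*

*Proof.* Fix $i<j$, and fix all entries of the chain other than $f_i$. Then $\xi_i(C)$ depends only on the end of $f_i$ in $X$, and $\xi_j(C)$ depends only on its end in $Y$. This associates a list with each vertex of $X\cup Y$.

Independently for each vertex, choose a uniformly random member of its list and assign the vertex the $i$-th coordinate of that member. If the list is empty, assign any symbol. Along every route, the $i$-th coordinate of $a_j$ is the image under $\pi_{f_i}$ of the $i$-th coordinate of $a_i$. So if the choice $f_i=f$ makes the chain $q$-consistent through layers $i$ and $j$, then $f$ is satisfied with probability at least $1/q^2$. There are therefore at most $q^2\delta|F|$ such edges $f$. Summing over the other entries and over the pairs $i<j$ gives the bound. □

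## 5 The Reduction

Fix a rational $\rho\ge1$ and an integer $r\ge4$, and define

$$
\kappa=3+\rho,\qquad q=\frac{\kappa r}{2},\qquad \delta=\frac1{r^3q^2},\qquad m=\lceil2(\kappa+1)r^2\rceil,\qquad d=m^2 . \tag{3}
$$

None of these constants depends on the label cover instance or on its alphabet. Given an instance, we first build a network with four kinds of connections: steps, links, returns, and connectors. We then replace each connection by edges and arcs.

*Steps.* Each variable $\xi$ has two terminals $s_\xi$ and $t_\xi$. For each label $a$, they are joined by a path

$$
s_\xi,\ p_1,\ v_1,\ p_2,\ v_2,\ \dots,\ p_n,\ v_n,\ t_\xi,\qquad n=d\,n_\xi ,
$$

called the *track* of $(\xi,a)$. The inner vertices of each track are new. We call the $p_k$ *peaks* and the $v_k$ *valleys*. Consecutive vertices of a track are joined by a *step*. Steps are directed away from $s_\xi$ and the valleys, and towards $t_\xi$ and the peaks, so their directions alternate along the track.

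Divide the pairs $(p_k,v_k)$ of each track of $\xi$ into $n_\xi$ runs of $d$ consecutive pairs, one run for each chain containing $\xi$. If $\xi=\xi_i(C)$, the run for $C$ on the track of $(\xi,a)$ is the *row* $(C,i,a)$. We rename its vertices $p(C,i,a,k)$ and $v(C,i,a,k)$, where $k\in\{1,\dots,d\}$ is their *column*.

*Links.* For each chain $C$ and column $k$, add a *source* $s(C,k)$ and a *sink* $t(C,k)$. For each label $a$, add the links

$$
\begin{aligned}
s(C,k)&\to v(C,1,a,k),\\
p(C,i,a,k)&\to v(C,i+1,\pi^C_i(a),k)\qquad(1\le i<r),\\
p(C,r,a,k)&\to t(C,k).
\end{aligned}
$$

Thus each peak has two steps entering it and one link leaving it.

*Returns and connectors.* Add a *return of value 1* from each $t_\xi$ to $s_\xi$, and a *return of value 2* from each $t(C,k)$ to $s(C,k)$. Order the variables arbitrarily, and join $t_\xi$ to $s_{\xi'}$ by a *connector* whenever $\xi'$ immediately follows $\xi$.

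Let $\Lambda=\lceil\kappa rdN\rceil$. The mixed graph $M_\rho$ is obtained by the following replacements, in which each *heavy* element has cost $\Lambda$.

| Connection from $y$ to $y'$ | Elements of $M_\rho$ |
|---|---|
| step | an arc $(y,y')$ of cost 1 and an arc $(y',y)$ of cost $\rho$ |
| link | a heavy arc $(y,y')$ and a heavy edge $yy'$ |
| return of value $j$ | $j+1$ heavy arcs $(y,y')$ and one heavy arc $(y',y)$ |
| connector | an edge $yy'$ of cost 1 |

For the edges postman set problem we take $\rho=1$ and use a second graph $M_E$. Here a step from $y$ to $y'$ becomes an edge $yy'$ of cost 1 and an arc $(y',y)$. The other replacements are the same, except that arcs carry no cost. From now on, a *tour* means a postman tour of $M_\rho$ or an edges postman tour of $M_E$.

Both graphs have size polynomial in $|F|$ and $|\Sigma|$. They are connected, and each arc has an opposite arc or a parallel edge, so they are strongly connected. The table shows that $M_\rho$ has asymmetry at most $\rho$. Only the connectors and the returns of value 1 contribute an odd amount to a degree. Hence there are exactly two odd vertices: $s_\xi$ for the first variable and $t_\xi$ for the last.

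The idea is as follows. Parity forces a tour to repeat a whole track of each variable, and balance forces it to carry flow from the sources through all $r$ layers. If the chosen tracks form routes, the same repeated traversals serve both purposes. Otherwise the flow must use other tracks almost everywhere. The chosen tracks then have to be walked lengthwise, with half of their steps taken backwards.

Given a tour, the *flow* $g_e$ on a connection $e$ from $y$ to $y'$ is the number of traversals of its elements from $y$ to $y'$ minus the number from $y'$ to $y$. This flow is conserved at every vertex. If its elements are not repeated, a link has flow 0 or 2, and a return has flow equal to its value.

**Lemma 4** *If the label cover instance has value 1, then there is a tour with extra cost at most $2(d+1)rN$.*

*Proof.* Apply a satisfying assignment coordinatewise to obtain a label for each variable, and choose the corresponding tracks. In each chain the chosen labels form a route.

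Put flow 1 on each step of a chosen track. This requires one repeated traversal of the element of cost 1 in the direction of the step. Put flow 0 on every other step, which requires no repetition. In each column of each chain, put flow 2 on the $r+1$ links that lead from the source through the chosen rows to the sink, and put flow 0 on the other links. Traverse each arc of a return once, and each connector once in each direction.

Every vertex is balanced, so Euler's theorem gives a tour. Its extra cost is at most $\sum_\xi(2dn_\xi+2)\le2(d+1)rN$. □

## 6 A Lower Bound on the Extra Cost

Fix any tour, and let $\gamma_e$ be the extra cost that it incurs on the elements of a step $e$. We claim that

$$
\gamma_e\ge\max(g_e,0),\qquad\text{and}\qquad \gamma_e\ge\rho\ \text{ if $g_e$ is negative and odd.} \tag{4}
$$

In $M_\rho$, positive flow $g_e$ requires at least $g_e$ repetitions of the arc of cost 1, and negative flow requires a repetition of the arc of cost $\rho$. In $M_E$, the arc of the step is used once, so the net flow on its edge is $g_e+1$. The edge is therefore traversed at least $g_e+1$ times. If $g_e$ is odd, it is traversed an even number of times, and hence at least twice. This proves (4).

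Let $L(\xi)$ be the set of labels $a$ such that every step on the track of $(\xi,a)$ has odd flow. The rows on these tracks are *selected*.

A vertex is *intact* if no heavy element incident with it is repeated. At an intact peak or valley all incident links have even flow, so the two incident steps have flows of equal parity. Consequently, if all inner vertices of a track are intact and one of its steps has odd flow, then its rows are selected.

An intact peak is *active* if its link has flow 2, and *idle* if its link has flow 0. For a peak $p$ with steps $e$ and $e'$, put $\gamma(p)=\gamma_e+\gamma_{e'}$.

**Lemma 5** *Let $p$ be an intact peak with steps $e$ and $e'$.*

*(a) If $p$ is active, then $\gamma(p)\ge2$.*

*(b) If $p$ is idle and lies in a selected row, then $\gamma(p)\ge1+\rho$.*

*(c) In all cases $|g_e|+|g_{e'}|\le2\gamma(p)$.*

*Proof.* The sum $g_e+g_{e'}$ is the flow on the link of $p$. If it is 2, then (a) follows from (4). In case (b) the two flows are opposite odd numbers, so one step costs at least 1 and the other at least $\rho$. For (c), add the identities $|g|=2\max(g,0)-g$ for the two steps, and use (4) and $g_e+g_{e'}\ge0$. □

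Let $\gamma(C)$ be the sum of $\gamma(p)$ over the peaks in the rows of a chain $C$. Each step meets at most one peak, so different chains account for disjoint sets of steps. We say that $C$ is *clean* if its sources, its sinks, and all vertices on the tracks of its variables are intact.

**Lemma 6** *Let $C$ be a clean chain that is not $q$-consistent and whose variables all have nonempty lists. Then $\gamma(C)\ge\kappa(r-2)d$.*

*Proof.* We may assume that $\gamma(C)\le\kappa rd$. By Lemma 5, each selected row of $C$ contributes at least $2d$ to $\gamma(C)$. So every variable of $C$ has a list of size at most $\kappa r/2=q$. Since $C$ is not $q$-consistent,

$$
\text{each route of $C$ contains at most one selected row.} \tag{5}
$$

Flow can pass along the tracks to and from the rows of other chains. We first find a range of columns where little of this happens. Let *gap $k$* be the set of steps that immediately precede the peaks $p(C,i,a,k)$ on their tracks, over all $i$ and $a$. Its *load* is the sum of $|g_e|$ over these steps. By Lemma 5(c), the $d$ gaps have total load at most $2\kappa rd$. Since $d=m^2$, there are gaps $k_1\le m$ and $k_2>d-m$, each of load at most $2\kappa rm$. Let $\lambda$ be the sum of their loads, and let $w=k_2-k_1$. Then

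$$
\lambda\le4\kappa rm,\qquad w\ge d-2m . \tag{6}
$$

Let $Z$ consist of the peaks, valleys, sources, and sinks of $C$ in the $w$ columns $k_1,\dots,k_2-1$. The only connections with exactly one end in $Z$ are the steps of the two chosen gaps. Give each of these steps its own copy of its end outside $Z$. Now replace every step or link $e$ that meets $Z$ by $|g_e|$ parallel arcs in the direction of its flow, and omit the returns.

The resulting directed graph is acyclic, since links only lead forward and the steps within a layer lie on disjoint paths. Peaks and valleys in $Z$ are balanced. Each source has two arcs leaving it and none entering, and each sink has two arcs entering it and none leaving. The arcs therefore decompose into paths, each starting at a source or outside $Z$, and ending at a sink or outside $Z$.

At most $\lambda$ of these paths use a step of the two gaps. The others run from a source to a sink inside $Z$, and we call them *complete*. There are between $2w-\lambda$ and $2w$ complete paths. A complete path visits one row in each layer, and these rows form a route. It uses exactly $r$ links that leave peaks, and by (5) at most one of these leaves a selected row. Any other path uses at most $r$ links that leave peaks.

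Let $P$ be the number of active peaks in $Z$, and let $P'$ be the number of those that lie in selected rows. The link of each active peak lies on exactly two paths, so

$$
2P\ge r(2w-\lambda),\qquad 2P'\le2w+r\lambda .
$$

Every layer has a selected row, so $Z$ contains at least $rw-P'$ idle peaks in selected rows. Lemma 5 gives

$$
\gamma(C)\ \ge\ r(2w-\lambda)+(1+\rho)\Bigl((r-1)w-\frac{r\lambda}{2}\Bigr)\ \ge\ \kappa\Bigl((r-1)w-\frac{r\lambda}{2}\Bigr).
$$

By (6), the last bracket is at least $(r-1)d-2rm-2\kappa r^2m$. By (3), we have $2rm+2\kappa r^2m\le m^2=d$, and the lemma follows. □

**Lemma 7** *If the label cover instance has value at most $\delta$, then every tour has extra cost at least $\kappa(r-3)dN$.*

*Proof.* A tour that repeats a heavy element has extra cost at least $\Lambda\ge\kappa rdN$. So we may assume that every vertex is intact, and hence that every chain is clean.

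Fix a variable $\xi$. Let $S$ consist of $s_\xi$ and all vertices on the tracks of the variables that precede $\xi$. The connections with exactly one end in $S$ are some links, the return from $t_\xi$ to $s_\xi$, and the first steps of the tracks of $\xi$. The net flow out of $S$ is zero, the links have even flow, and the return has flow 1. Hence one of these first steps has odd flow, and $L(\xi)\ne\emptyset$.

By Lemma 3 and (3), at most $N/r$ chains are $q$-consistent. Applying Lemma 6 to the others, the extra cost is at least

$$
\Bigl(1-\frac1r\Bigr)N\cdot\kappa(r-2)d\ \ge\ \kappa(r-3)dN. \qquad\square
$$

## 7 Hardness of Approximation

Since $d\ge r$, the ratio between the bounds of Lemmas 7 and 4 satisfies

$$
\frac{\kappa(r-3)d}{2(d+1)r}\ \ge\ \frac{3+\rho}{2}\Bigl(1-\frac4r\Bigr). \tag{7}
$$

As $r$ grows, this approaches the guarantee of Theorem 1.

**Theorem 2** *For every fixed rational $\rho\ge1$ and every $\epsilon>0$, it is NP-hard to approximate the minimum mixed postman set problem within $\frac{3+\rho}{2}-\epsilon$ on instances with asymmetry at most $\rho$, even if there are exactly two odd vertices.*

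*Proof.* Choose $r$ so that the right-hand side of (7) exceeds $\frac{3+\rho}{2}-\epsilon$. Apply Lemma 1 with the constant $\delta$ from (3), and construct $M_\rho$. By Lemmas 4 and 7, an algorithm with the stated guarantee distinguishes value 1 from value at most $\delta$. □

**Theorem 3** *For every $\epsilon>0$, it is NP-hard to approximate the minimum edges postman set problem within $2-\epsilon$, even if all edges have cost 1 and there are exactly two odd vertices.*

*Proof.* Argue as for Theorem 2, with $\rho=1$ and the graph $M_E$. To obtain unit costs, replace each heavy edge by a path of $\Lambda$ edges of cost 1. The size remains polynomial, and the new vertices have degree 2. In any tour, all edges of such a path have the same net flow $f$. The least number of traversals of an edge with net flow $f$ is $|f|$ if $f\ne0$, and 2 otherwise. Hence the replacement does not change the optimum. □

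The number of odd vertices cannot be reduced further. If there are none, then $J$ is empty and RoundTrip is exact. The lower bounds also hold against algorithms whose running time depends arbitrarily on the optimal extra cost.

**Theorem 4** *Assume the Exponential Time Hypothesis, and let $\varphi$ be a computable function. The guarantees excluded by Theorems 2 and 3 cannot be achieved in time $\varphi(\lceil\mathrm{OPT}\rceil)\,n^{O(1)}$, where $n$ is the input size, even if every entry of $c$ is at least 1.*

*Proof.* We may assume that $\varphi$ is nondecreasing. Choose $r$ as before, and apply the reduction to the instances of Lemma 2. Its output has size polynomial in $|F|$ and $|\Sigma|$, and all its costs are at least 1. If the value is 1, then $\mathrm{OPT}\le K=2(d+1)r|F|^{r-1}$, and $K$ does not depend on $\Sigma$.

Run the supposed algorithm for the time it is allowed when the optimum is $K$. Accept if it stops with extra cost below $\kappa(r-3)dN$. By Lemmas 4 and 7, this distinguishes the two cases within the time ruled out by Lemma 2. □

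In the graphs used so far, the heavy elements dominate the total cost. To obtain a gap for the total cost, we give them constant cost and bound the damage caused by repeating one of them.

**Theorem 5** *There is a constant $\epsilon_0>0$ such that the minimum mixed postman problem and the minimum edges postman problem are both NP-hard to approximate within $1+\epsilon_0$.*

*Proof.* Take $\rho=1$ and $r=8$, and let $\Sigma$ and $\Delta$ be given by Lemma 1 for the constant $\delta$ from (3). Make two changes to $M_\rho$ and $M_E$. Replace each connector by a return of value 0, and set $\Lambda=2\Delta^{r-1}\kappa rd$, which is a constant. The proofs of Lemmas 4, 5, and 6 remain valid.

We show that the bound of Lemma 7 also remains valid. Suppose that a tour repeats $h$ distinct heavy elements. At most $2h$ vertices are not intact, and each of them prevents at most $\Delta^{r-1}$ chains from being clean. The extra cost on heavy elements is at least $h\Lambda$, which is at least $\kappa rd$ times the number of chains that are not clean.

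If $\xi$ belongs to a clean chain, conservation at $s_\xi$ shows that the flows on the first steps of its tracks sum to 1. Hence $L(\xi)\ne\emptyset$, and Lemma 6 applies to every clean chain that is not $q$-consistent. Thus every chain that is not $q$-consistent, clean or not, accounts for extra cost at least $\kappa(r-2)d$. The bound now follows from Lemma 3 as before.

The optimal extra cost is therefore at most $16(d+1)N$ when the value is 1, and at least $20dN$ when the value is at most $\delta$. The graph has $O(N)$ elements, each of constant cost, so their total cost is at most $K_0N$ for a constant $K_0$. The bounds on the total cost of a tour in the two cases differ by a factor of at least

$$
1+\frac{4d-16}{K_0+16(d+1)},
$$

which is a constant greater than 1. □

## 8 The Bounded Edges Postman Problem

In the *minimum bounded edges postman problem*, each arc must be traversed exactly once, and each edge $e$ between $l_e$ and $u_e$ times. Zaragoza Martínez asked whether this problem has an approximation algorithm, or at least a polynomial-time feasibility test [16]. Closing a short track into a circuit answers both questions.

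**Theorem 6** *Deciding whether a bounded edges postman tour exists is NP-complete, even if $l_e\in\{0,1\}$ and $u_e=1$ for every edge $e$. Hence, unless P = NP, the minimum bounded edges postman problem has no approximation algorithm with any guarantee.*

*Proof.* The numbers of traversals in each direction certify feasibility. For hardness we reduce from exact cover by 3-sets [6], with ground set $Y$.

Create a vertex $s$ and a vertex for each $y\in Y$, with two arcs from each $y$ to $s$. For each triple $S$, create a circuit of six steps that alternates between valleys $v(S,y)$ and peaks $p(S,y)$, where $y\in S$. Direct the steps from valleys to peaks. Add links $s\to v(S,y)$ and $p(S,y)\to y$.

Realize each link by an arc and a parallel edge with $l_e=u_e=1$, so that its possible flows are 0 and 2. Realize a step from $v$ to $p$ by a new vertex $x$, edges $vx$ and $xp$ with $l_e=0$ and $u_e=1$, and an arc $(x,p)$. The flow from $v$ to $x$ lies in $\{-1,0,1\}$, and the flow from $x$ to $p$ lies in $\{0,1,2\}$. They must be equal, so the possible flows on a step are 0 and 1. Finally, add a directed circuit through all vertices. It does not affect balance, and it ensures that every balanced choice of flows gives a tour.

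By parity, the six steps of a triple have the same flow. If it is 1, the triple delivers two units to each of its members, and if it is 0, the triple delivers nothing. Each $y\in Y$ must receive exactly two units. Thus the triples with flow 1 in any tour form an exact cover. Conversely, an exact cover defines a balanced choice of flows. □

## 9 Further Work

The thresholds for the total cost are not determined here. The constant in Theorem 5 is very small, because a tour pays once for all the unused tracks and links, and a substantially larger constant would seem to need a different construction. Our graphs are also far from planar. It would be interesting to know whether the extra cost has an approximation scheme on planar mixed graphs of bounded asymmetry. Finally, Theorem 6 uses edges with $l_e=u_e$. When $l_e<u_e$ for all edges, a 2-approximation algorithm is reported in [16], and we do not know whether its guarantee is optimal.
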